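\documentclass[12pt]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\SIC}{\mathrm{SIC}}

\begin{document}
\title[A Short Proof of the RIP Makespan Bound]{A Short Proof of the RIP Makespan Bound for the Package-Exchange Robot-Routing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Drain's theorem that the restriction to individual paths (RIP) algorithm solves the package-exchange robot-routing problem with makespan $O(k^2+\SIC)$. Here there are $k$ robots with distinct starts and distinct, reachable goals, and $\SIC$ is the sum of their start-to-goal distances. The proof charges each swap to an edge of an initial path and checks that no edge is charged twice. It gives the explicit bound $\SIC+\min\{k(k-1),\SIC\}$.
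\end{abstract}

\maketitle

\section{Statement of the Package-Exchange Robot-Routing Problem}

An instance of the package-exchange robot-routing problem (PERR) consists of a finite undirected graph $G$ and $k$ robots, where robot $a$ has a start node $s_a$ and a goal node $g_a$. As is necessary for a solution to exist, the starts are distinct, the goals are distinct, and each $g_a$ is reachable from $s_a$. During a timestep every robot waits or crosses one edge, and afterwards the robots must again be on distinct nodes. Two neighbors may trade places. The \emph{makespan} of a schedule is the number of timesteps until all the robots are on their goals at once. We write $\SIC=\sum_a d(s_a,g_a)$, where $d$ is distance in $G$.

\section{Applications and Earlier Work}

PERR models deliveries in which adjacent carriers can exchange their packages, so that our ``robots'' are really the packages. It was introduced in (Ma et al.\ 2016), which shows that the optimal makespan is NP-hard to approximate within any factor less than $4/3$. RIP is a greedy algorithm for PERR. Its makespan was shown to be $O(k^2+\SIC)$ in (Drain 2018, Theorem 4.10), by a case analysis of the ``swap risks'' between pairs of robots.

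Short analyses are known for related algorithms that displace a blocking robot only once it has reached its goal. The token-swapping algorithm of (Miltzow et al.\ 2016) is of this kind and uses at most $2\,\SIC$ swaps. For interchangeable robots, (Yu 2012) and (Okumura and D\'efago 2021) let the blocked and blocking robots exchange goals, and the latter paper bounds the number of exchanges by counting the goals that lie on the robots' paths. The difficulty with RIP is that it also displaces robots that are still far from their goals.

We reprove Drain's theorem, for the same algorithm, by a direct charging argument. Two ideas are borrowed from the work on interchangeable robots: reading a swap as an exchange of goals, and paying for it with an occurrence of a goal on a path. The new step is Lemma~\ref{main}, which shows that in RIP no occurrence pays twice. The proof assumes no outside results.

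\section{Restriction to Individual Paths (RIP) Algorithm}

We recall the algorithm from (Drain 2018), where its pseudocode is credited to Sven Koenig and Hang Ma. Paths are written as strings of nodes, and juxtaposition is concatenation. Each robot $a$ keeps a path $P_a$ from its current node to $g_a$, initially a shortest one. If $P_a$ is the single node $g_a$, then $a$ is \emph{finished}. Otherwise $a$ \emph{wants} the second node of $P_a$. There are three kinds of \emph{action}.

\begin{definition}[advance]
A robot that wants an unoccupied node moves there and deletes the first node of its path.
\end{definition}

\begin{definition}[rotation]
Robots $a_1,\dots,a_m$ with $m\geq2$, each wanting the node of the next in cyclic order, all move at once. Each deletes the first node of its path.
\end{definition}

\begin{definition}[subset swap]
Suppose that $a$, at node $u$, wants the node of $b$, and that $P_b$ is a subsequence of $P_a$. The two robots trade places, and $u$ is deleted from the front of $P_a$ and added to the front of $P_b$. We say that $b$ is \emph{pushed back}.
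\end{definition}

From now on ``swap'' means subset swap. Drain's ``happy swaps'' are the rotations with $m=2$.

\begin{algorithm}[ht]
\small
\caption{RIP}
let $P_a$ be a shortest path from $s_a$ to $g_a$, for every robot $a$\;
\While{some robot is off its goal}{
  begin a new timestep, with every robot unmoved\;
  perform advances of unmoved robots while possible\;
  perform swaps of unmoved robots while possible\;
  perform rotations of unmoved robots while possible\;
}
\end{algorithm}

The actions of a timestep are planned one after another, and we analyze them in that order. Every action leaves the robots on distinct nodes, and no robot moves twice in a timestep, so the schedule is legal. Ties may be broken arbitrarily, and the three phases may be run in any order.

\section{Proofs of Completeness and the Makespan Bound for RIP}

We start with two elementary facts, which are also used in (Drain 2018).

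\begin{lemma}\label{progress}
Every timestep of RIP contains an action.
\end{lemma}

\begin{proof}
Otherwise some robot is unfinished and no action is available. The node wanted by an unfinished robot is then occupied, or it could advance. The occupant is unfinished too, or its one-node path would allow a swap. So every unfinished robot wants the node of another. Following these requests leads to a cycle, which allows a rotation, a contradiction.
\end{proof}

\begin{lemma}\label{shape}
The paths are always shortest paths, and every swap has the form
\[
(P_a,P_b)=(uQR,\;Q)\quad\longmapsto\quad(QR,\;uQ)
\]
for nonempty strings $Q$ and $R$.
\end{lemma}

\begin{proof}
Suppose the paths are shortest before an action. In a swap, $Q=P_b$ is a subsequence of $P_a$ that starts at the second node of $P_a$. It skips no node, because nodes of a shortest path that are adjacent in $G$ are consecutive on the path.\footnote{The subsequence test is the one in Drain's pseudocode. His Definition 3.4 asks only for inclusion of node sets. By the same argument, this adds just the case in which $P_b$ runs one step backwards along $P_a$ and ends at $u$. That is a rotation with $m=2$, so both readings are covered.} Hence $P_a=uQR$, and $R$ is nonempty because $g_a\neq g_b$. Thus every action produces only subpaths of earlier paths, and these are again shortest.
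\end{proof}

Now forget which robot owns which path, and list the two paths of a swap by where they start. If $v$ is the first node of $Q$, the swap reads
\[
\begin{array}{lrcl}
\text{path starting at $u$:}\quad & uQR & \longmapsto & uQ,\\
\text{path starting at $v$:}\quad & Q & \longmapsto & QR.
\end{array}
\]
In other words, the tail $R$ is cut off the first path and attached to the second. We charge the swap to the edge at which the cut is made.

\begin{definition}[tickets]
Place a separate \emph{ticket} on each edge of each initial path, so that there are $\SIC$ tickets in all. In an advance or rotation, each moving robot \emph{spends} the ticket on the first edge of its path. In a swap, the tickets on the edges entering the nodes of $R$ travel with $R$, and the tickets on $uQ$ and on $Q$ stay on the paths starting at $u$ and at $v$, respectively. The swap \emph{punches} the first ticket that travels, namely the one on the edge from $g_b$ into $R$.
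\end{definition}

Thus every edge of every current path carries exactly one ticket. A ticket may change paths, but it always stays on the same directed edge $xy$ of $G$. Its \emph{lead-in} is the prefix, ending at $x$, of the path that currently carries it.

\begin{lemma}[Main Charging Lemma]\label{main}
No ticket is punched twice.
\end{lemma}

\begin{proof}
An action that does not spend a ticket either leaves its lead-in unchanged or deletes the first node of its lead-in. This is clear for advances and rotations. In a swap, the tickets that travel lose $u$ from their lead-ins, and all other lead-ins are unchanged.

Suppose a ticket is punched when $b$ is pushed back. We claim that from then on, until the ticket is spent,
\begin{equation}\label{inv}
\text{its lead-in is a proper suffix of $P_b$.}\tag{$*$}
\end{equation}
Just after the swap, the lead-in is $Q$ and $P_b=uQ$, so \eqref{inv} holds. If \eqref{inv} holds before an action, then the lead-in is still a suffix of $P_b$ afterwards, since $P_b$ changes only at its front and loses at most one node. It cannot be all of $P_b$: the path carrying the ticket extends beyond the lead-in, so two different paths would start at the same node. This proves the claim.

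The ticket's edge leaves $g_b$ and the goals are distinct, so a second punch would again push back $b$. Just before that swap, the lead-in would be $u'P_b$ for some node $u'$, contradicting \eqref{inv}.
\end{proof}

\begin{theorem}
On every PERR instance with distinct starts and distinct, reachable goals, RIP brings all the robots to their goals within
\[
\SIC+\min\{k(k-1),\SIC\}
\]
timesteps. In particular, its makespan is $O(k^2+\SIC)$.
\end{theorem}

\begin{proof}
Every advance or rotation spends a ticket, so there are at most $\SIC$ such actions. By Lemma~\ref{main}, the swaps punch distinct tickets, each on an edge that leaves a goal. There are at most $\SIC$ such tickets in all, and at most $k-1$ on each of the $k$ initial paths. So the stated quantity bounds the number of actions. By Lemma~\ref{progress} it also bounds the number of timesteps, and RIP stops only when every robot is on its goal.
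\end{proof}

\section{Comparison with the Earlier Proofs}

The proof in (Drain 2018) uses a potential function that counts swap risks, which are defined through the possible future motions of two robots. It classifies intersecting shortest paths as parallel or antiparallel and characterizes swap needs and swap risks in those terms (Lemmas 4.3, 4.6 and 4.9 and Propositions 4.7 and 4.8 there). It then shows, case by case, that each risk a swap creates with a third robot is offset by a risk it destroys (Lemma 4.4 there). Lemma~\ref{main} replaces all of these steps. A swap creates no tickets, so there is nothing to offset.

The bound $2\,\SIC$ is not stated in (Drain 2018), but it can also be extracted from the characterization of swap risks given there. The contribution of this note is the proof.

The goal count of (Okumura and D\'efago 2021) does not apply to RIP as it stands. It counts the goals in the interiors of the current paths, and when $Q$ has at least two nodes a swap leaves the multiset of interior nodes unchanged. Punching a ticket records the progress that this count misses.

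\section{Discussion}

Drain observes that one robot can push back the same robot many times, so a swap cannot simply be charged to the pair that performs it. Tickets avoid this obstacle because they change hands. They also give a guarantee for each robot separately. At most $k-1$ tickets leave $g_b$, so $b$ is pushed back at most $k-1$ times in total, and it crosses at most $d(s_b,g_b)+2(k-1)$ edges.

The factor $2$ in the count of at most $2\,\SIC$ actions is best possible. On the path graph $v_0v_1\cdots v_k$, send one robot from $v_0$ to $v_k$, and let the others start on their goals $v_1,\dots,v_{k-1}$. Then $\SIC=k$. All tickets point the same way, so there are no rotations and exactly $k$ advances. The first robot must pass each of the others, which takes $k-1$ swaps, for a total of $2\,\SIC-1$ actions.

This example concerns actions, and a timestep can contain many of them. Our argument makes no use of that parallelism. It does not address Drain's question of whether an optimized RIP achieves a makespan linear in the number of nodes, nor his separate bubbletree algorithm.

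\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

J.~Drain (2018). Two algorithms for the package-exchange robot-routing problem. arXiv:1812.10215.

H.~Ma, C.~Tovey, G.~Sharon, T.~K.~S.~Kumar and S.~Koenig (2016). Multi-agent path finding with payload transfers and the package-exchange robot-routing problem. \emph{Proceedings of the AAAI Conference on Artificial Intelligence} 30(1). doi:10.1609/aaai.v30i1.10409.

T.~Miltzow, L.~Narins, Y.~Okamoto, G.~Rote, A.~Thomas and T.~Uno (2016). Approximation and hardness for token swapping. arXiv:1602.05150.

K.~Okumura and X.~D\'efago (2021). Solving simultaneous target assignment and path planning efficiently with time-independent execution. arXiv:2109.04264.

J.~Yu (2012). Shortest path set induced vertex ordering and its application to distributed distance optimal multi-agent formation path planning. arXiv:1205.0207.

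\endgroup

\end{document}
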